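# Dinkelbach Methods of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zheng and Xia accelerated the Dinkelbach method so that, for a sufficiently smooth parametric function, its average order is at least $\sqrt5$ per subproblem. They asked whether the order can be raised further, and whether a monotone method can be accelerated. Wang, Chen and Xia then found the optimal rates for Hölder smoothness $s\le4$, where the order reaches $1+\sqrt3$. We determine the optimal order for every $s>4$, and also for degenerate programs whose parametric function has a kink or a fractional-power singularity at the optimum. One globally convergent algorithm attains all these orders without knowing the regularity. Its order is at least $3$ for smooth programs and at least $(2q+1+\sqrt{8q+1})/(2q)$ for every subanalytic program with Puiseux index $q$, where the classical method guarantees only $1+1/q$. We prove matching lower bounds for all deterministic methods that access the program through its subproblems. On smooth programs, monotone methods cannot guarantee an order above $2$, while eventually monotone methods can guarantee every order below $3$, but not $3$.

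## 1 Introduction

We consider the fractional program
$$\alpha^*=\min_{x\in\mathcal F}\frac{f_1(x)}{f_2(x)},\tag{FP}$$
where $\mathcal F\subset\mathbb R^N$ is nonempty and compact, $f_1,f_2$ are continuous, and $m\le f_2\le M$ on $\mathcal F$ for some $0<m<M$.

Since the work of Jagannathan [10] and Dinkelbach [7], the standard approach to (FP) has been to find the root of
$$g(\alpha)=\max_{x\in\mathcal F}\{\alpha f_2(x)-f_1(x)\}.\tag{1}$$
Solving (1) is the expensive operation, and we call it a *query* at $\alpha$. The *answer* is a maximizer $x$, chosen by a fixed solver, together with $f_1(x)$ and $f_2(x)$. It yields the residual $y=g(\alpha)$, the slope $d=f_2(x)$ and the feasible ratio
$$r(\alpha)=f_1(x)/f_2(x)=\alpha-y/d.$$
Two elementary facts are used throughout.

- The function $g$ is convex with slopes in $[m,M]$, its only root is $\alpha^*$, and $d\in\partial g(\alpha)$.
- Its inverse is the concave function
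$$h(y)=\min_{x\in\mathcal F}\frac{f_1(x)+y}{f_2(x)}.\tag{2}$$
Thus $\alpha^*=h(0)$, and a query reveals $h(y)=\alpha$ and a supergradient $1/d\in\partial h(y)$.

### 1.1 Preliminaries

**Notation.** The $k$-th query of a method is $\alpha_k$, so $k$ counts every subproblem. Arithmetic is exact. A method halts precisely when it meets a zero residual, and in upper bounds we assume that this never happens. A query below $\alpha^*$ is an *overshoot*. The *order* of a sequence converging to $\alpha^*$ is
$$\liminf_{k\to\infty}\bigl(\log(1/|\alpha_k-\alpha^*|)\bigr)^{1/k}.$$
This is the R-order, which corresponds to the average order per iteration in [5]. The letters $c,C$ denote positive constants that may change from line to line.

We impose regularity only at the root and, unless stated otherwise, only on one side of it.

**Definition 1.1.** Let $q\ge1$ be an integer and $1\le s<\infty$. An instance has *type $(q,s)$* if there are $K,Y>0$ and a polynomial $\varphi$ of degree at most $q(s-1)$, with coefficients bounded by $K$, such that $\pi(y)=\alpha^*+y\varphi(y^{1/q})$ satisfies
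$$|h(y)-\pi(y)|+|y|\,|v-\pi'(y)|\le K|y|^s\qquad(0<y\le Y,\ v\in\partial h(y)).\tag{3}$$
It has *type $(q,\infty)$* if $h=\pi$ on some interval $(0,Y]$, with $\varphi$ analytic at $0$. It has *two-sided type $s$* if the corresponding condition holds with $q=1$ for $0<|y|\le Y$.

Every instance has two-sided type $1$, with $\varphi=0$ and $K=2/m$. Type $(q,s)$ implies type $(q,s')$ for $1\le s'<s$. If $1<s<\infty$ and $g$ is in the Hölder class $C^s$ on some $[\alpha^*,\alpha^*+\delta]$, Taylor's theorem for $h$ gives type $(1,s)$. The same smoothness on a neighborhood of $\alpha^*$ gives two-sided type $s$.

Put $t=q(s-1)+1$ and define weights
$$w_0=\frac{q-1+\min\{2,t\}}q=\min\Bigl\{s,1+\frac1q\Bigr\},\qquad w_j=\frac{\min\{2,\max\{t-2j,0\}\}}q\quad(j\ge1).$$
Their sum is $s$. For finite $s$, the last nonzero weight has index $J=\lceil t/2\rceil-1$. For a sequence $y=(y_i)$ of nonzero numbers, write
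$$B_n(y)=B_n^{q,s}(y)=\prod_{j=0}^{n-1}|y_{n-j}|^{w_j},\qquad B_0=1.$$
For $s>1$, let $p(q,s)$ be the unique solution $p>1$ of
$$\boxed{\ \sum_{j\ge0}w_j\,p^{-j-1}=1.\ }\tag{4}$$
It is continuous and strictly increasing in $s\in(1,\infty]$. Summing a geometric series gives
$$p(q,\infty)=\frac{2q+1+\sqrt{8q+1}}{2q},\qquad p(1,\infty)=3.\tag{5}$$

We also need three standard properties of the ratio.

**Lemma 1.2.** *Let $y=g(\alpha)$.*

(a) *$m|\alpha-\alpha^*|\le|y|\le M|\alpha-\alpha^*|$ and $0\le r(\alpha)-\alpha^*\le|y|/m$.*

(b) *If $y>0$ and $\alpha'\le r(\alpha)$, then $g(\alpha')\le(1-m/M)y$.*

(c) *If $\alpha^*\le\alpha<\alpha'$, then $r(\alpha)\le r(\alpha')$.*

*Proof.* We have $y=\nu(\alpha-\alpha^*)$ with $\nu\in[m,M]$, so $r(\alpha)-\alpha^*=y(1/\nu-1/d)$. Since $r(\alpha)$ is a feasible ratio, (a) follows. For (b), $g(\alpha')\le y-m(\alpha-\alpha')\le y-my/d$. For (c), let $d'\ge d$ be the slope returned at $\alpha'$. The subgradient inequality gives $y\ge d'(\alpha-r(\alpha'))$. Hence $\alpha-r(\alpha)=y/d\ge y/d'\ge\alpha-r(\alpha')$. ∎

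By (a), every upper bound proved below for the queries also holds, up to a constant factor, for the objective gap of the returned feasible points.

### 1.2 Overview of accelerated Dinkelbach methods

The classical method sets $\alpha_{k+1}=r(\alpha_k)$. It is monotone and superlinearly convergent, and it converges quadratically when $g\in C^2$ [7, 13]. Interval and look-ahead variants appear in [12] and [6].

Chen, Zheng and Xia [5] safeguarded a two-point formula and obtained a globally convergent, non-monotone method. Their main result [5, Theorem 3.14] guarantees average order at least $\sqrt5$ when $g$ is sufficiently differentiable on an interval containing all iterates. In the generic case it gives $\sqrt5$, $\sqrt[3]{12}$ or $1+\sqrt2$. They left two problems open: to reach a higher order without substantial overhead, and to decide whether a monotone accelerated method exists.

The closest later work is by Wang, Chen and Xia [16]. For two-sided Hölder smoothness $1<s\le4$, they proved that the minimax error after $k$ queries is $\exp(-\Theta(p^k))$, where $p=\min\{s,1+\sqrt{s-1}\}=p(1,s)$. A safeguarded two-point inverse Hermite method attains these rates without knowing $s$. Under a nondegeneracy condition, additional smoothness leaves its order at $1+\sqrt3$. They also showed that the classical method attains the minimax error $\exp(-k\log k+O(k))$ when no smoothness is assumed.

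### 1.3 Overview of root finding with memory

Hermite interpolation at the last $\ell$ iterates has local order $p(1,2\ell)$ for sufficiently smooth functions, and these orders tend to $3$ [15, 11]. Brent, Winograd and Wolfe [3] proved that $3$ is the sharp bound on the local order for analytic functions, given all past values and first derivatives. Cassel [4] studied barycentric iterations with full memory. Eliminating known fractional powers from an expansion is the principle of generalized Richardson extrapolation [14].

Thus neither full-memory interpolation nor the local order $3$ for analytic functions is new. Our results concern finite and unknown smoothness, singular roots, and monotonicity.

### 1.4 Our contributions

First, we extend the sharp smooth rates of [16] from $s\le4$ to all $s$.

- A parameter-free, globally convergent method has error at most $\exp(-c\,p(1,s)^k)$ on instances of two-sided type $s$, simultaneously for all $s>1$ (Theorem 2.3).
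- Its order exceeds $1+\sqrt3$ whenever $s>4$, and its query count is optimal up to an additive constant (Theorem 4.3).

Second, as our main result, we remove the assumption that $g$ is smooth at the root.

- A single globally convergent algorithm has order at least $p(q,s)$ on every instance of type $(q,s)$, without knowing $q$ or $s$ (Theorem 3.3).
- This covers every program with subanalytic data, in particular every polynomial program, with no uniqueness or nondegeneracy assumption (Corollary 3.4).
- For all $q$ and all $s\ge1+1/q$, no deterministic method based on queries can guarantee a higher order (Theorem 4.3). In the remaining range $p(q,s)=s$, and the minimax lower bound of [16] applies.

Third, we answer the monotonicity question of [5]. Table 1 gives the answer for instances in which $g$ is $C^\infty$ near $\alpha^*$ (Theorems 3.2, 3.3 and 4.5).

**Table 1.** Orders that a deterministic method can guarantee on smooth instances.

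| Overshoots allowed | Best guaranteed order |
|---|---|
| none, or a fixed number | $2$ |
| finitely many on each instance | every $p<3$, but not $3$ |
| $\omega(k)$ in the first $k$ queries, with $\omega(k)\to\infty$ arbitrarily slowly | $3$ |
| any number | $3$ |

### 1.5 Organization

Section 2 analyzes the extrapolation formula and the two-sided method. Section 3 presents the main algorithm, its global convergence and its order. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Full-memory Dinkelbach method

The inverse function is the natural object to approximate, because any singularity at the optimum lies at the known point $y=0$.

Suppose that $n$ queries $a_1,\dots,a_n$ have been stored as *nodes*, with distinct nonzero residuals $y_i$, slopes $d_i$ and ratios $r_i$. When $q\ge2$ we require $y_i>0$. Set
$$u_i=y_i^{1/q},\qquad \Pi_i=\prod_{l\ne i}(u_i-u_l)^2,\qquad S_i=\sum_{l\ne i}\frac{u_i}{u_i-u_l},\qquad W_i=\frac1{u_iy_i\Pi_i},$$
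where all indices lie in $\{1,\dots,n\}$. Our estimate of $\alpha^*$ is
$$\boxed{\ E_n^q=\frac{\sum_{i}W_i\,(q\,r_i+2S_ia_i)}{\sum_{i}W_i\,(q+2S_i)}.\ }\tag{6}$$
It takes $O(n^2)$ scalar operations and no further query. For $n=1$ it is the Dinkelbach step $r_1$. For $q=1$ it is the value at $0$ of the Hermite interpolant of $h$.

The key estimate shows that old nodes do no harm, even when there are far more of them than the smoothness would justify.

**Lemma 2.1.** *Consider an infinite sequence of nodes with $0<|y_{i+1}|\le\theta|y_i|$, where $\theta<1$. Assume either that the instance has type $(q,s)$ and all $y_i>0$, or that $q=1$ and it has two-sided type $s$. Then (6) is well defined for all $n$, and the following hold.*

(a) *If $1\le s<\infty$, then $|E_n^q-\alpha^*|\le C B_n(y)$ whenever $2n\ge t+1$. The constant depends only on $q,s,\theta,m,K,Y$ and a bound on $|y_1|$.*

(b) *If $s=\infty$, then $|E_n^q-\alpha^*|\le C^nB_n(y)$, with $C$ independent of $n$.*

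*Proof.* For data $F=(F_i,F_i')_{i\le n}$, define
$$\Delta[F]=\sum_{i=1}^n\frac{F_i'-2F_iS_i/u_i}{\Pi_i}.\tag{7}$$
Let $\Omega(u)=\prod_{i\le n}(u-u_i)$. If the data are the values and derivatives at $u_i$ of an analytic function $F$, the $i$-th term is the residue of $F/\Omega^2$ at $u_i$.

The residues of a rational function that is $O(|u|^{-2})$ at infinity sum to zero. Hence $\Delta$ annihilates polynomials of degree at most $2n-2$, and
$$\Delta[u^{-q}]=-\Bigl(\prod_iu_i^{-2}\Bigr)\cdot\Bigl(\text{coefficient of }u^{q-1}\text{ in }\prod_i(1-u/u_i)^{-2}\Bigr).$$
The coefficient equals $1$ if $q=1$. If all $u_i>0$, it is at least $u_n^{1-q}$. In both cases,
$$|\Delta[u^{-q}]|\ge|u_n|^{1-q}\prod_iu_i^{-2}>0.\tag{8}$$

Take the data
$$H_i=\frac{a_i}{y_i},\qquad H_i'=\frac q{u_i}\Bigl(\frac1{d_i}-\frac{a_i}{y_i}\Bigr)=-\frac{q\,r_i}{u_iy_i}.$$
The numerator and denominator of (6) are $-\Delta[H]$ and $-\Delta[u^{-q}]$. Thus (6) is well defined, and
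$$E_n^q-\alpha^*=\frac{\Delta[H-\alpha^*u^{-q}]}{\Delta[u^{-q}]}.\tag{9}$$
With $\vartheta=\theta^{1/q}$, the nodes are separated as follows:
$$|u_i-u_l|\ge(1-\vartheta^{|i-l|})\max\{|u_i|,|u_l|\}.\tag{10}$$

(a) Since $h$ is $1/m$-Lipschitz, we may enlarge $K$ so that (3) holds at every node. Because $\deg\varphi\le t-1\le2n-2$, the numerator of (9) equals $\Delta[R]$, where $R=H-\alpha^*u^{-q}-\varphi$. Its data are
$$R_i=\frac{a_i-\pi(y_i)}{y_i},\qquad R_i'=\frac q{u_i}\Bigl(\frac1{d_i}-\pi'(y_i)-R_i\Bigr).$$
By (3), $|R_i|\le K|u_i|^{t-1}$ and $|R_i'|\le qK|u_i|^{t-2}$.

Write $i=n-j$ and $\gamma=\prod_{l\ge1}(1-\vartheta^l)>0$. From (10),
$$\Pi_i\ge\gamma^4|u_i|^{2j}\prod_{l<i}u_l^2,\qquad |S_i|\le\frac{j+1}{(1-\vartheta)^2}.$$
Substituting these bounds and (8) into (9) gives
$$|E_n^q-\alpha^*|\le C|u_n|^{q-1}\sum_{j=0}^{n-1}(j+1)T_j,\qquad T_j=|u_{n-j}|^{t-2j}\prod_{l=0}^{j-1}u_{n-l}^2.$$
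Consecutive terms satisfy
$$\frac{T_{j+1}}{T_j}=\Bigl|\frac{u_{n-j}}{u_{n-j-1}}\Bigr|^{2j+2-t}.$$
Recall that $2J<t\le2J+2$, and note that $J\le n-1$. The ratio is at least $1$ for $j<J$ and at most $\vartheta^{2(j-J)}$ for $j\ge J$. Therefore $\sum_j(j+1)T_j\le CT_J$. Finally, $|u_n|^{q-1}T_J=B_n(y)$.

(b) Choose $\delta\in(0,Y^{1/q})$, different from every $|u_i|$, such that $\varphi$ is holomorphic near the disc $|u|\le\delta$. The terms of $\Delta[H-\alpha^*u^{-q}]$ with $|u_i|<\delta$ are the residues of $\varphi/\Omega^2$ in this disc. Since $u_i\to0$, all nodes stay at some distance $\delta'>0$ from its boundary. By the residue theorem, the sum of these terms has modulus at most $C(\delta')^{-2n}$.

The other terms belong to a fixed finite set of nodes. Each is at most $C^n$ in modulus, because $|u_i-u_l|\ge(1-\vartheta)\delta$ by (10). Now (8) and (9) prove the claim, since $B_n(y)=|u_n|^{q-1}\prod_iu_i^2$. ∎

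The next lemma converts such estimates into rates, in both directions.

**Lemma 2.2.** *Let $1<s\le\infty$ and $p=p(q,s)$.*

(a) *Suppose that $0<|y_{n+1}|\le\theta|y_n|$ for all $n$, with $\theta<1$, and that*
$$|y_{n+1}|\le C\min\{|y_n|^{w_0},\,n^nB_n(y)\}\qquad(n\ge n_0).$$
*Then $|y_n|\le\exp(-cp^n)$ for $n\ge n_1$. Here $c,n_1$ depend only on $q,s,\theta,C,n_0$ and a bound on $|y_1|$.*

(b) *Suppose that $\rho_n\in(0,1]$ and $\rho_{n+1}\ge C^{-n-1}B_n(\rho)$ for all large $n$. Then $\rho_n\ge\exp(-C'p^n)$ for some $C'$ and all $n$.*

*Proof.* (a) Put $L_n=-\log|y_n|$, so that $L_n\to\infty$. Since $w_0>1$, the first bound gives $L_{n+1}\ge\frac{1+w_0}2L_n$ for large $n$. Choose $n_1\ge n_0$ such that, for $n\ge n_1$,
$$L_n\ge n^4,\qquad \log C+n\log n+2n\log^+|y_1|\le n^2.$$
Since $w_j\le2$ and $L_i\ge-\log^+|y_1|$, the second bound gives
$$L_{n+1}\ge\sum_{j=0}^{n-n_1}w_jL_{n-j}-n^2\ge(w_0-n^{-2})L_n+\sum_{j=1}^{n-n_1}w_jL_{n-j}.$$
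By (4), the numbers $c_n=\min_{n_1\le i\le n}L_ip^{-i}$ satisfy
$$c_{n+1}\ge c_n\Bigl(1-\frac1{pn^2}-\sum_{j>n-n_1}w_jp^{-j-1}\Bigr).$$
Each factor is at least $(w_0-1)/p>0$, and the deviations of the factors from $1$ are summable. Hence $\inf_n c_n>0$, with the stated dependence.

(b) We may assume $C\ge1$. Let $M_n=\max_{i\le n}p^{-i}\log(1/\rho_i)$. By (4), $M_{n+1}\le M_n+(n+1)p^{-n-1}\log C$ for large $n$. So $M_n$ is bounded. ∎

We now state the first method. Classical steps supply the separation that Lemma 2.1 requires.

> **Algorithm 1 (full-memory Dinkelbach method).** Query any $\alpha_1$ and store it as node $1$. With $n$ nodes stored, repeat:
>
> 1. Set $\alpha=E_n^1$ and query $\alpha$.
> 2. While $|g(\alpha)|>|y_n|/2$, replace $\alpha$ by $r(\alpha)$ and query it.
> 3. Store the last query as node $n+1$.

**Theorem 2.3.** *On every instance, the queries of Algorithm 1 converge to $\alpha^*$. If the instance has two-sided type $s\in(1,\infty]$, then*
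$$|\alpha_k-\alpha^*|\le\exp\bigl(-c\,p(1,s)^k\bigr)\qquad(k\ge k_0).$$
*For finite $s$, the constants $c,k_0$ depend only on $s,m,M,K,Y$ and a bound on $|\alpha_1-\alpha^*|$.*

*Proof.* By Lemma 1.2, the first pass through step 2 makes the residual nonnegative and multiplies its modulus by at most $M/m$. Each later pass multiplies it by at most $1-m/M$. Thus step 2 terminates, and $|y_{n+1}|\le|y_n|/2$.

Lemma 2.1(a) with $s=1$ gives $|g(E_n^1)|\le C|y_n|$. Hence each round uses a bounded number of queries, all within $C|y_n|$ of $\alpha^*$. This proves convergence.

Now let $s>1$. Lemma 2.1 gives $|g(E_n^1)|\le CB_n(y)$ for finite $s$ and large $n$, and $|g(E_n^1)|\le C^nB_n(y)$ for $s=\infty$. The geometric decay of $|y_i|$ bounds either expression by $C'|y_n|^{w_0}$. Since $w_0>1$, step 2 is skipped from some round $n_0$ on. Thereafter $y_{n+1}=g(E_n^1)$, and $k-n$ is constant. Lemmas 2.2(a) and 1.2(a) finish the proof. For finite $s$, all constants used have the stated dependence. ∎

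**Example 1.** The values of $p(1,s)$ for $s=3,4,5,6,8$ are approximately $2.414$, $2.732$, $2.831$, $2.920$ and $2.974$. Algorithm 1 attains all of them with no change of parameters.

## 3 Almost monotone Dinkelbach method

### 3.1 Motivation

Two-sided smoothness can fail even for polynomial data. Two optimal solutions with different denominators give $g$ a kink at $\alpha^*$, and a degenerate minimizer can produce fractional powers. One-sided regularity, however, is automatic.

**Proposition 3.1.** *If $\mathcal F$ and the graphs of $f_1,f_2$ are subanalytic, then the instance has type $(q,\infty)$ for some $q$.*

*Proof.* We use two standard facts [8, 1]. Sets obtained from compact subanalytic sets by first-order formulas over the real field are globally subanalytic. A bounded globally subanalytic function on $(0,1)$ equals a convergent series $\sum_{i\ge0}c_iy^{i/q}$ for some $q$ and all small $y>0$.

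By (2), these facts apply to $h$. Since $h$ is Lipschitz, $c_0=\alpha^*$ and $c_1=\dots=c_{q-1}=0$. ∎

We call the least such $q$ the *Puiseux index*. The proposition covers semialgebraic data. It also covers analytic $f_1,f_2$ on compact sets defined by finitely many analytic inequalities.

To use a one-sided expansion, the nodes must stay above $\alpha^*$. We therefore add to (6) a margin slightly larger than its error. A *rule* is a pair $(q,s)$ with $1<s\le\infty$. Given $n$ nodes, it proposes the point
$$\boxed{\ z_n(q,s)=E_n^q+\mu_nB_n^{q,s}(y),\qquad \mu_n=\begin{cases}n,&s<\infty,\\ n^n,&s=\infty.\end{cases}\ }\tag{11}$$

### 3.2 The algorithm

The correct rule is unknown, but evaluating a proposal costs no query. We follow the smallest proposal among the active rules, discard rules that overshoot, and activate new ones slowly. This selection is in the spirit of identification by enumeration [9].

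Fix a nondecreasing unbounded function $\omega:\mathbb N\to\mathbb N$ with $\omega(k)=o(k)$, for example $\lceil\log_2(k+1)\rceil$. Fix also a list of rules $(q_i,s_i)_{i\ge1}$. The list is *universal* if every rule with rational $s$ occurs infinitely often. It is *constant* if all its entries are equal.

> **Algorithm 2 (almost monotone Dinkelbach method).** Query some $\alpha_1\ge\alpha^*$, for example a feasible ratio, and store it as node $1$. Set $\mathcal D=\emptyset$. For $k=2,3,\dots$, with $n$ nodes stored:
>
> 1. Set $\mathcal A=\{1,\dots,\omega(k)\}\setminus\mathcal D$ and, with $\min\emptyset=+\infty$, query
> $$\alpha_k=\max\Bigl\{a_n-\frac{n\,y_n}{d_n},\ \min\bigl\{r_n,\ \min_{i\in\mathcal A}z_n(q_i,s_i)\bigr\}\Bigr\}.\tag{12}$$
> 2. If $g(\alpha_k)>0$, store the query as node $n+1$.
> 3. If $g(\alpha_k)<0$, add to $\mathcal D$ every $i\in\mathcal A$ with $z_n(q_i,s_i)\le\alpha_k$.

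Iteration $k$ uses one subproblem and $O(\omega(k)k^2)$ scalar operations. No constant of the instance is required.

### 3.3 Global convergence

**Theorem 3.2.** *For every instance and every list, Algorithm 2 has the following properties.*

(a) *At most $\omega(k)$ of the first $k$ queries are overshoots.*

(b) *The nodes decrease, and $0<y_{n+1}\le(1-m/M)y_n$. Moreover $a_n\le\beta_n$, where $\beta_1=\alpha_1$ and $\beta_{n+1}=r(\beta_n)$ are the classical Dinkelbach iterates.*

(c) *The whole sequence $\alpha_k$ converges to $\alpha^*$.*

*Proof.* Since $a_n-ny_n/d_n\le r_n$, (12) gives $\alpha_k\le r_n$. Lemma 1.2(b) then yields the contraction in (b). In particular the residuals of the nodes are positive and distinct, so all proposals are defined by (8). If $a_n\le\beta_n$, then $a_{n+1}\le r(a_n)\le r(\beta_n)$ by Lemma 1.2(c). This proves (b).

If $\alpha_k<\alpha^*$, then $\alpha_k<r_n$, so (12) forces some active proposal to be at most $\alpha_k$. Each overshoot therefore discards a new index not exceeding $\omega(k)$, which proves (a).

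When $\alpha_k$ is chosen, both $\alpha_k$ and $\alpha^*$ lie in $[a_n-ny_n/m,\,a_n]$. Together with (a), this gives
$$|\alpha_k-\alpha^*|\le k\,y_n/m,\qquad n\ge k-1-\omega(k).\tag{13}$$
Now (c) follows from (b). ∎

Thus, even without any regularity, the nodes lag behind the classical method by at most $\omega(k)$ queries.

### 3.4 Asymptotic convergence rate analysis

**Theorem 3.3.** *Suppose that the instance has type $(q,s)$ with $1<s\le\infty$.*

(a) *With a universal list, the queries of Algorithm 2 have order at least $p(q,s)$.*

(b) *With the constant list $(q,s)$, the queries are eventually strictly decreasing, and $|\alpha_k-\alpha^*|\le\exp(-c\,p(q,s)^k)$ for all large $k$.*

*Proof.* We first show that, if the rule $(q,s)$ occurs infinitely often in the list, then
$$y_n\le\exp\bigl(-c\,p(q,s)^n\bigr)\quad\text{for all large }n.\tag{14}$$

By Theorem 3.2, there are infinitely many nodes, and Lemma 2.1 applies to them, whichever rules produced them. The factor $\mu_n$ eventually exceeds the factor $C$ or $C^n$ in that lemma. So there is $n_0\ge M/m$ such that
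$$0\le z_n(q,s)-\alpha^*\le2\mu_nB_n(y)\qquad(n\ge n_0).\tag{15}$$

Only finitely many indices are activated before node $n_0$ is stored. Some index carrying the rule $(q,s)$ is therefore activated later. An index is discarded only when its proposal is below $\alpha^*$, so by (15) this index stays active forever.

For $n\ge M/m$, Lemma 1.2(a) gives $a_n-ny_n/d_n\le\alpha^*$. Hence the first entry of the maximum in (12) cannot produce a node. For all large $n$ we obtain
$$a_{n+1}\le\min\{r_n,\,z_n(q,s)\}.\tag{16}$$

Next, $r_n=h(y_n)-y_n/d_n$, and $\pi(y)-y\pi'(y)=\alpha^*-y^{1+1/q}\varphi'(y^{1/q})/q$. Definition 1.1 therefore gives $r_n-\alpha^*\le Cy_n^{w_0}$. Combining this with (15) and (16),
$$y_{n+1}\le C\min\{y_n^{w_0},\,n^nB_n(y)\}$$
for large $n$. Lemma 2.2(a) proves (14).

(a) For each rational $s'\in(1,s)$, the instance has type $(q,s')$ and this rule occurs infinitely often. By (13), (14) and $\omega(k)=o(k)$, the order is at least $p(q,s')$. Let $s'$ increase to $s$.

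(b) By (15), no overshoot occurs once $n\ge n_0$. From then on every query is a node and $k-n$ is constant, so (14) gives the claim. ∎

**Corollary 3.4.** *Run Algorithm 2 with a universal list.*

(a) *If $g$ is $C^\infty$ on some interval $[\alpha^*,\alpha^*+\delta]$, the order is at least $3$.*

(b) *If the data are subanalytic with Puiseux index $q$, the order is at least $(2q+1+\sqrt{8q+1})/(2q)$.*

*Proof.* In (a), the instance has type $(1,s)$ for every finite $s$, and $p(1,s)\to3$. Part (b) follows from Proposition 3.1 and (5). ∎

In the setting of Corollary 3.4(a), the constant list $(1,s)$ with finite $s$ gives an eventually monotone method whose order is as close to $3$ as desired. If $g$ is analytic at $\alpha^*$, the constant list $(1,\infty)$ gives an eventually monotone method with error at most $\exp(-c\,3^k)$.

**Example 2.** Let $\mathcal F=[0,1]$, $f_1(x)=x^{q+1}/(q+1)$ and $f_2(x)=1+x$. Then $\alpha^*=0$ and, for $0\le\alpha\le1$,
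$$g(\alpha)=\alpha+\frac q{q+1}\alpha^{1+1/q},\qquad r(\alpha)=\frac{\alpha^{1+1/q}}{(q+1)(1+\alpha^{1/q})}.$$
The classical method has order exactly $1+1/q$. Since $g(\alpha)=\alpha$ for $\alpha\le0$, the function $g$ is not $C^2$ at the root, and [5, Theorem 3.14] does not apply. However, $g^{1/q}$ is a locally invertible analytic function of $\alpha^{1/q}$, so the instance has type $(q,\infty)$.

Table 2 compares the orders. The leading term of the query count is reduced by a factor of at least $\log p(q,\infty)/\log(1+1/q)$, which is asymptotic to $\sqrt{2q}$.

**Table 2.** Orders per subproblem in Example 2.

| $q$ | 1 | 2 | 3 | 6 | 10 |
|---|---|---|---|---|---|
| Classical method | $2$ | $3/2$ | $4/3$ | $7/6$ | $11/10$ |
| Algorithm 2 (guaranteed) | $3$ | $(5+\sqrt{17})/4$ | $2$ | $5/3$ | $3/2$ |

## 4 Optimality of the convergence orders

In this section, a *method* is any deterministic procedure that chooses each query from the earlier answers. After $k$ queries it may also report an estimate $\hat\alpha_k$. It has unlimited memory and may know the family of instances below, but it accesses $f_1,f_2$ only through queries. The argument has three parts.

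- Lemmas 4.1 and 4.2 move the root without changing earlier answers.
- Theorem 4.3 shows that $p(q,s)$ cannot be improved.
- Lemma 4.4 and Theorem 4.5 determine the cost of monotonicity.

Perturbation arguments of this kind go back at least to [3]. For $q=1$ and $s\le4$, our perturbations are essentially those of [16, Lemma 4.2].

### 4.1 Hard instances

Fix $q\ge1$ and $1+1/q\le s\le\infty$. Let $X$ be the following Banach space of functions $\Psi$ satisfying $\Psi^{(i)}(0)=0$ for $1\le i<q$.

- For finite $s$, take $\Psi\in C^{qs}[-1,1]$ with the Hölder norm, or the usual norm when $qs$ is an integer.
- For $s=\infty$, take $\Psi$ bounded and holomorphic on $|u|<2$ and real on the real axis, with the supremum norm.

Put $D(u)=\Psi'(u)/(qu^{q-1})$. Since $qs\ge q+1$, Taylor's formula with integral remainder gives $\|D\|_{C^1[-1,1]}\le C\|\Psi\|_X$. Fix $\eta\in(0,1)$ so that $|D|,|D'|\le1/2$ on $[-1,1]$ whenever $\|\Psi\|_X<\eta$. We use only such $\Psi$.

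Let $y(u)=u|u|^{q-1}$. Set $\kappa=0$ if $q=1$ and $\kappa=1$ otherwise. Define $h_\Psi$ on $[-1,1]$ by
$$h_\Psi(y(u))=4y(u)-\kappa|y(u)|-\frac q{q+1}|u|^{q+1}+\Psi(u),$$
and extend it to $\mathbb R$ by its endpoint tangents. For $u\ne0$ and $\sigma=\operatorname{sgn}u$, its derivative at $y(u)$ is
$$v(u,\sigma)=4-\kappa\sigma-u+\sigma^{q-1}D(u)\in[1,7].$$
This is strictly decreasing in $u$ for each $\sigma$, and $v(0,1)\le v(0,-1)$. So $h_\Psi$ is increasing and concave, and it is strictly concave on $[-1,1]$.

The *instance $\Psi$* is given by
$$\mathcal F=\bigl([-1,0]\times\{-1\}\bigr)\cup\bigl([0,1]\times\{1\}\bigr),\qquad f_2=\frac1{v(u,\sigma)},\qquad f_1=\frac{h_\Psi(y(u))}{v(u,\sigma)}-y(u).$$
The lines $y\mapsto(f_1+y)/f_2$ are the tangents of $h_\Psi$. Hence (2) gives $h=h_\Psi$, and $\alpha^*=\Psi(0)\in(-1,1)$.

Taylor's theorem for $\Psi$ and $\Psi'$ shows that the instance has type $(q,s)$, and two-sided type $s$ when $q=1$. For finite $s$, the constants are independent of $\Psi$. For $s=\infty$, the functions $f_1,f_2$ are analytic on both segments of $\mathcal F$.

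**Lemma 4.1.** *Suppose that a query $\alpha$ on the instance $\Psi$ has residual $y\ne0$. The maximizer is unique. It is $(u,\operatorname{sgn}u)$, where $y(u)$ is the point of $[-1,1]$ nearest to $y$. Another instance $\tilde\Psi$ gives the same answer if and only if $\tilde\Psi-\Psi$ and its derivative vanish at $u$.*

*Proof.* A point is a maximizer exactly when its tangent touches $h_\Psi$ at $y$. Strict concavity on $[-1,1]$ gives the first claim.

The values of $f_1,f_2$ at this point determine $\Psi(u),\Psi'(u)$, and conversely. If these agree for $\tilde\Psi$, then the same tangent touches $h_{\tilde\Psi}$ at $y$. Thus $h_{\tilde\Psi}(y)=\alpha$, and the answer is unchanged. ∎

**Lemma 4.2.** *There is a constant $A\ge1$, depending only on $q,s$, with the following property. Let $1\ge\rho_1\ge\dots\ge\rho_n>0$, and let $u_1,\dots,u_n\in[-1,1]$ satisfy $|u_i|^q\ge\rho_i$. Then some $C^\infty$ function $\psi\in X$ satisfies*
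$$\psi(0)=1,\qquad\psi(u_i)=\psi'(u_i)=0\quad(i\le n),\qquad\|\psi\|_X\le A^{n+1}/B_n(\rho).$$

*Proof.* For $n=0$ take $\psi=1$. Otherwise put $b_i=\rho_i^{1/q}$. If $s<\infty$ and $n>J$, let $b=b_{n-J}$ and $I=\{n-J+1,\dots,n\}$. In all other cases let $b=1$ and $I=\{1,\dots,n\}$. Define
$$Q(z)=\prod_{i\in I}(1-bz/u_i)^2.$$
Let $T$ be the Taylor polynomial of degree $q-1$ of $1/Q$ at $0$, and let $P=QT$. Then $P(z)=1+O(z^q)$.

For $i\in I$ we have $|b/u_i|\le b/b_i$ and $1\le b/b_i\le b/b_n$. The coefficient of $z^l$ in $1/Q$ therefore has modulus at most $2^{2|I|+l}(b/b_n)^l$. Consequently,
$$\max_{|z|\le2}|P(z)|\le4^q\,36^{|I|}\,(b/b_n)^{q-1}\prod_{i\in I}(b/b_i)^2.\tag{17}$$

If $s=\infty$, take $\psi=P$. Then (17) is the required bound.

If $s<\infty$, fix a smooth cutoff $\chi$ with compact support in $(-1,1)$ and equal to $1$ near $0$. Take $\psi(u)=(\chi P)(u/b)$. The factor $Q$ gives a double zero at $u_i$ for $i\in I$. For $i\notin I$ we have $|u_i|\ge b$, so $\psi$ vanishes near $u_i$.

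By Cauchy's estimates and scaling, $\|\psi\|_X$ is at most $Cb^{-qs}$ times the right side of (17). Since $qs=t+q-1$,
$$b^{-qs}(b/b_n)^{q-1}\prod_{i\in I}(b/b_i)^2=1/B_n(\rho),$$
which proves the bound. ∎

### 4.2 Arbitrary methods

**Theorem 4.3.** *Let $q\ge1$ and $1+1/q\le s\le\infty$. There is $C=C(q,s)$ such that, for every method, some instance $\Psi$ satisfies*
$$\min\{|\alpha_k-\alpha^*|,\,|\hat\alpha_k-\alpha^*|\}\ge\exp\bigl(-C\,p(q,s)^k\bigr)\qquad\text{for all }k\ge1.$$

*Proof.* Define recursively
$$\delta_n=\eta(8A)^{-n-1}B_n(\rho),\qquad\rho_{n+1}=\delta_n/14\qquad(n\ge0).$$
If $1\ge\rho_1\ge\dots\ge\rho_n$, a termwise comparison gives $B_n(\rho)\le B_{n-1}(\rho)$. By induction, $\rho_n$ decreases and $\delta_n\le\delta_{n-1}/8$.

Starting from $\Psi_0=0$, we construct $\Psi_n$ so that the first $n$ residuals of the method on $\Psi_n$ have moduli at least $\rho_1,\dots,\rho_n$, respectively.

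Given $\Psi_n$, apply Lemma 4.2 to the $n$ returned points to obtain $\psi_n$. Then $\|\delta_n\psi_n\|_X\le\eta8^{-n-1}$, so all functions in the construction have norm at most $\eta/7$. By Lemma 4.1, the three instances
$$\Psi_n-\delta_n\psi_n,\qquad\Psi_n,\qquad\Psi_n+\delta_n\psi_n$$
give the same first $n$ answers. They therefore lead to the same $\alpha_{n+1}$ and $\hat\alpha_n$, where we set $\hat\alpha_0=0$.

Their roots are spaced $\delta_n$ apart. At least one root is thus at distance at least $\delta_n/2$ from both $\alpha_{n+1}$ and $\hat\alpha_n$. Take the corresponding instance as $\Psi_{n+1}$. Since its function $h$ is $7$-Lipschitz, the new residual has modulus at least $\delta_n/14=\rho_{n+1}$.

The sequence $\Psi_n$ converges in $X$ to some $\Psi$. By Lemma 4.1, the limit reproduces all the answers. Its root differs from $\Psi_{n+1}(0)$ by at most $\sum_{j>n}\delta_j\le\delta_n/7$. Hence both $\alpha_{n+1}$ and $\hat\alpha_n$ have error at least $\rho_{n+1}$ on $\Psi$. The sequence $\rho$ depends only on $q,s$, so Lemma 2.2(b) completes the proof. ∎

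For finite $s\ge2$, consider the instances of two-sided type $s$ with fixed bounds $m,M,K,Y$ and a fixed bound on the initial error. Take these bounds wide enough to include the family above. Theorems 2.3 and 4.3 show that the minimax number of queries for accuracy $\varepsilon$ is
$$\frac{\log\log(1/\varepsilon)}{\log p(1,s)}+O(1).$$

### 4.3 Monotone methods

Take $q=1$, and let $\eta$ be the constant for $s=2$. Let $\mathcal S$ be the family of instances with $\Psi\in C^\infty[-1,1]$ and $\|\Psi\|_{C^2}<\eta$. On each of them, $g$ is $C^\infty$ near $\alpha^*$.

The following notion adapts the locking sequences of inductive inference [2]. For an integer $s\ge2$, say that $\Psi\in\mathcal S$ *locks a method at level $s$* if there are $\varepsilon\in(0,1]$ and $k_0\ge0$ such that:

- the first $k_0$ residuals on $\Psi$ are nonzero;
- every smooth $\tilde\Psi$ with $\|\tilde\Psi-\Psi\|_{C^s}\le\varepsilon$ belongs to $\mathcal S$;
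- on every such $\tilde\Psi$ that gives the same first $k_0$ answers, no overshoot occurs after query $k_0$.

**Lemma 4.4.** *If $\Psi$ locks a method at level $s$, then on $\Psi$ we have $|\alpha_k-\alpha^*|\ge\exp(-C\,p(1,s)^k)$ for all $k$.*

*Proof.* Let $\rho_n=\min\{1,|g(\alpha_1)|,\dots,|g(\alpha_n)|\}$, so that $\rho_{k_0}>0$. Suppose that $n\ge k_0$ and $\rho_n>0$. Take $\psi_n$ from Lemma 4.2 and put $\delta_n=\varepsilon A^{-n-1}B_n(\rho)$.

The instance $\Psi+\delta_n\psi_n$ is within $\varepsilon$ of $\Psi$ in $C^s$ and gives the same first $n$ answers. Its root is $\alpha^*+\delta_n$. The next query cannot overshoot this root, so $\alpha_{n+1}\ge\alpha^*+\delta_n$.

Since $\delta_n\le\rho_n$, we obtain $\rho_{n+1}\ge\delta_n/7>0$. By induction this holds for all $n\ge k_0$. Now apply Lemma 2.2(b) and the inequality $|\alpha_k-\alpha^*|\ge|g(\alpha_k)|\ge\rho_k$. ∎

**Theorem 4.5.** *Fix a method.*

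(a) *If its number of overshoots is bounded over $\mathcal S$, then some instance in $\mathcal S$ satisfies $|\alpha_k-\alpha^*|\ge\exp(-C\,2^k)$ for all $k$.*

(b) *If its number of overshoots is finite on each instance in $\mathcal S$, then there are $p<3$ and an instance in $\mathcal S$ with $|\alpha_k-\alpha^*|\ge\exp(-Cp^k)$ for all $k$.*

*Proof.* (a) Choose $\Psi\in\mathcal S$ with the largest number of overshoots. Let $k_0$ be the index of its last overshoot, or $0$ if there is none. By maximality, no instance in $\mathcal S$ with the same first $k_0$ answers has a later overshoot. Thus $\Psi$ locks the method at level $2$ for small $\varepsilon$. Since $p(1,2)=2$, Lemma 4.4 gives the claim.

(b) We have $p(1,s)<3$ for finite $s$, so it suffices to find an instance that locks the method at some level. Suppose that none does. Start with $\Psi_0=0$ and $k_0=0$, and put $\varepsilon_i=\eta2^{-i-2}$.

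Assume that $\|\Psi_i\|_{C^2}\le\sum_{l<i}\varepsilon_l$ and that the first $k_i$ residuals on $\Psi_i$ are nonzero. The first two locking conditions then hold at level $i+2$ with $\varepsilon_i$ and $k_i$, so the third must fail. Hence some $\Psi_{i+1}\in\mathcal S$ satisfies
$$\|\Psi_{i+1}-\Psi_i\|_{C^{i+2}}\le\varepsilon_i,$$
gives the same first $k_i$ answers, and has an overshoot at an index $k_{i+1}>k_i$. Its first $k_{i+1}$ residuals are nonzero, so the construction continues.

The functions $\Psi_i$ converge in every $C^l$ norm to a smooth $\Psi$ with $\|\Psi\|_{C^2}\le\eta/2$. By Lemma 4.1, for each $i$ the limit gives the same first $k_i$ answers as $\Psi_i$. The method therefore overshoots at all of $k_1,k_2,\dots$ on $\Psi\in\mathcal S$, a contradiction. ∎

A sequence that decreases to $\alpha^*$ has no overshoots. Part (a) thus shows that no method whose queries decrease to $\alpha^*$ on all smooth instances can guarantee more than the classical order $2$.

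## 5 Conclusion

The optimal order per subproblem on programs of type $(q,s)$ is the root $p(q,s)$ of (4). One globally convergent algorithm attains it for all types at once. This raises the guarantee $\sqrt5$ of [5] to the optimal value $3$ for smooth programs, removes the restriction $s\le4$ in [16], and covers all subanalytic programs. Acceleration is compatible with eventual monotonicity, but not with a fixed bound on the number of overshoots.

The analysis assumes exact subproblem solutions and exact arithmetic, and we have not studied numerical stability. Two questions remain.

1. Can one method attain error $\exp(-c\,p(q,s)^k)$ for all one-sided types simultaneously? Theorem 3.3 gives this bound when the type is known, and the same order when it is not.
2. Do the lower bounds of Section 4 extend to randomized methods?
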